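# Voltage Floors for Transient Stability and Ride-Through in DC Microgrids with One Constant Power Load: A Sharp Loss of 1+√2 per Bus

Claude

*Autonomous unpublished manuscript*

**Abstract**—A constant power load (CPL) can destabilize a DC microgrid, and one remedy is to raise the operating voltage. Liu, Zhang, Conejo, and Qiu used a linear parameter varying (LPV) embedding to compute a voltage floor above which a given box of disturbances lies in the region of attraction (ROA). They expected its conservativeness to grow with the network. This paper determines the best possible worst-case growth rate for RLC microgrids with one CPL. The benchmark is the least floor that guarantees the ROA and keeps the load voltage above half of its steady-state value. For $N$ buses and $n$ states, we compute in polynomial time a floor within a factor $O(n^4(1+\sqrt2)^N)$ of this benchmark. No LPV embedding whose parameter interval starts at zero can lower the base $1+\sqrt2$, whatever Lyapunov function it uses. Unless P = NP, no polynomial-time algorithm can lower it either. Both lower bounds also hold without the half-voltage requirement. Finally, the original quadratic certificate is unboundedly conservative even with one bus.

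## I. Introduction

DC microgrids supply many of their loads through tightly regulated converters. Such a load draws constant power, so it acts on small deviations as a negative conductance. This conductance decreases with the square of the voltage, which makes the operating voltage a natural design variable.

Local stability can be certified by Middlebrook's impedance criterion [2], by linear matrix inequalities [3], and by dissipation or passivity conditions [4], [5]. Transient stability has been studied with quadratic Lyapunov functions [6] and mixed potentials [7]. Liu, Zhang, Conejo, and Qiu [1] reduce an ROA guarantee to a lower bound on the load voltages, which fits directly into an optimal power flow (OPF) problem. Their one-bus setpoints exceed the borderline ones by 8% to 27%. They anticipate larger gaps in larger networks but do not quantify them.

Three questions remain. First, how fast can the gap grow? Second, would a better Lyapunov function remove it? Third, would a different efficient method remove it? Hardness results are known for structured singular values [8], polynomial vector fields [9], and quadratic systems [10]. They do not cover a passive circuit with one scalar nonlinearity.

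This paper answers these questions for one CPL by solving an extremal problem for passive impedances. The closest precursor known to us is the work of Anderson and Green [11], who relate gain and phase errors of rational functions through the degree. Here the phase is confined to a quadrant only where the gain is large. We also need the sharp constant, and a count of buses rather than states.

With $\varrho=1+\sqrt2$, the contributions for $N$ buses and one CPL are:

- We show that Middlebrook's criterion underestimates the stable load conductance by a worst-case factor $\varrho^{2N}$, up to a polynomial in the number of states.
- We compute a floor within $\varrho^N$, up to such a polynomial, of the least floor with half-voltage ride-through.
- We show that the base $\varrho$ is optimal for LPV embeddings of the type in [1] and, unless P = NP, for all polynomial-time algorithms.
- We show that the quadratic certificate of [1] has no finite worst-case factor, even for $N=1$.

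Section II gives the model and the cited tools. Section III states the problem, and Section IV presents the main results. Section V works out two examples, and Section VI concludes. Longer proofs are in the appendices.

## II. Preliminary

### A. Notation

We write $j=\sqrt{-1}$, $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $\|Z\|_\infty=\sup_\omega|Z(j\omega)|$. The coordinate vectors are $e_k$. The letter $K$ denotes a positive absolute constant that may change between occurrences.

### B. DC Microgrid Model

We use the model of [1]. A connected network has $N$ buses, $n-N$ lines, and at least one source. Without the CPL, deviations from steady state obey

$$L\,\Delta\dot i=-R\,\Delta i+E^\top\Delta v,\qquad C\,\Delta\dot v=-E\,\Delta i-G\,\Delta v. \tag{1}$$

Here $E$ is the incidence matrix and $L,R,C$ are positive diagonal matrices. The diagonal matrix $G\ge0$ collects shunt and source conductances. A line may also end at an ideal source, as in the one-bus example of [1]. The state matrix $A$ of (1) is Hurwitz.

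Bus 0 carries a CPL with demand $p>0$ and steady-state voltage $v$. By Thévenin's theorem, every $v>0$ results from some source setpoint. Divide the state deviation by $v$ to obtain $x$, and let $y=c^\top x$ be its bus-0 voltage entry. With $b=c/C_0$,

$$\dot x=Ax+hb\,\frac{y}{1+y},\qquad h=\frac p{v^2}. \tag{2}$$

The impedance at the load is $Z(s)=c^\top(sI-A)^{-1}b$, and $Y=1/Z$. Passivity gives $Z(\mathbb C_+)\subset\mathbb C_+$. For $h>0$, the eigenvalues of $A_h=A+hbc^\top$ with $\operatorname{Re}s\ge0$ are the solutions of $Y(s)=h$ there.

### C. Cited Results

**F1** [12]. The impulse response of a stable $Z$ of degree $n$ has $L^1$ norm at most $(2n+1)\|Z\|_\infty$.

**F2** [13]. A rational function of degree $n$ that is bounded on a line maps it to a curve of length at most $2\pi n$ times its supremum modulus there.

**F3** [14]. Real quantifier elimination takes polynomial time for densely encoded formulas with a fixed number of variables. We use two consequences. If such a formula holds for all small $\epsilon>0$, a rational $\epsilon$ satisfying it can be found in polynomial time. A finite positive supremum defined by such a formula can be computed within a factor of two in polynomial time.

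**F4** [15]. It is NP-complete to decide whether a cubic graph has an induced bipartite subgraph with at least a given number of vertices.

## III. Problem Statement

Let the disturbances range over the box $|\Delta x_k|\le\Delta\bar x_k$, where $\Delta\bar x>0$.

**Definition 1.** Let $\vartheta\in\{0,\frac12\}$. A voltage $v$ is *$\vartheta$-safe* if the origin of (2) is asymptotically stable, and every solution with $vx(0)$ in the box satisfies $1+y>\vartheta$ at all times and tends to zero. A number $\underline v$ is a *$\vartheta$-floor* if every $v\ge\underline v$ is $\vartheta$-safe. The infimum of the $\vartheta$-floors is $v^\star_\vartheta$.

The guarantee in [1] is a $0$-floor. The choice $\vartheta=\frac12$ adds a ride-through requirement, so $v_0^\star\le v_{1/2}^\star$.

**Definition 2.** Let $v_{\rm LPV}$ be the infimum of those $\underline v$ for which all solutions of $\dot x=A_{h(t)}x$ are bounded whenever $h(t)\in[0,p/\underline v^2]$ is continuous.

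The method of [1] certifies an LPV system on an interval containing $[0,p/\underline v^2]$. Its floor is therefore at least $v_{\rm LPV}$. This remains true if the quadratic Lyapunov function is replaced by any other.

We seek the smallest worst-case ratio between a computed floor and $v^\star_{1/2}$.

## IV. Conservativeness Analysis and Floor Design

The analysis has three steps: 1) we bound the impedance peak by the small-signal limit; 2) we turn this bound into a floor; 3) we use the extremal networks to rule out a smaller base.

### A. Impedance Condition

Let $h^\star$ be the supremum of those $\bar h$ for which $A_h$ has no eigenvalue in $\mathbb C_+$ whenever $0\le h\le\bar h$. Then $v_0^\star\ge\sqrt{p/h^\star}$. Middlebrook's criterion certifies only $h<1/\|Z\|_\infty$.

**Theorem 1.** *Every microgrid with one CPL satisfies*

$$h^\star\|Z\|_\infty\le Kn^3\varrho^{2N}. \tag{3}$$

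*For every $N\ge5$, some such microgrid with $n\le N^2$ satisfies $h^\star\|Z\|_\infty\ge\varrho^{2N}/K$.*

Appendix A proves (3). The constant has a geometric meaning. Stability keeps the admittance off the interval $(0,h^\star)$, and passivity keeps it in the right half-plane. It can therefore approach zero only inside a quadrant. Successive tangent circles inscribed in a quadrant shrink by $\varrho^2$, and the next lemma realizes one circle per bus.

**Lemma 1.** *Let $m\ge2$, let $\tau\in(1/\varrho,1/2]$ be rational, and put $\kappa=2\tau/(1-\tau^2)\in(1,4/3]$. There is a microgrid with $m+3$ buses, one source, and no parallel lines such that:*

- *a) $A_h$ is Hurwitz for $0\le h\le1/6$;*
- *b) $Y(j)$ equals $\tau^{2m-2}(1-j\kappa)$ up to a relative error of $10^{-3}$;*
- *c) $\operatorname{Im}Y(2j)>0$.*

*Its data are rational and computable in time polynomial in $m$ and the length of $\tau$.*

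The construction is in Appendix B. In the asymptotic statements we take $\tau\le1/\varrho+1/m$, so that $\tau^{2m}\le K\varrho^{-2m}$. This proves the second part of Theorem 1.

### B. Control Synthesis

Define

$$M=\sum_k\Delta\bar x_k\sup_{s\in\mathbb C_+}\operatorname{Re}(s)\,\bigl|c^\top(sI-A)^{-1}e_k\bigr|,$$

$$\hat v=\max\Bigl\{12nM,\;5\sqrt{np\|Z\|_\infty}\Bigr\}. \tag{4}$$

The constraint $v\ge\hat v$ is linear, so it can replace the stability constraint in the OPF of [1].

**Theorem 2.** *For every microgrid with one CPL, $\hat v$ is a $\frac12$-floor, and*

$$\hat v\le Kn^4\varrho^N v^\star_{1/2}.$$

*For rational data, a number in $[\hat v,2\hat v]$ is computable in polynomial time.*

*Proof.* Computability follows from F3. Let

$$M_0=\sup_{t\ge0}\sum_k\Delta\bar x_k|f_k(t)|,\qquad f_k(t)=c^\top e^{At}e_k,$$

be the largest voltage excursion without the CPL. The Laplace integral gives $M\le nM_0$. For the converse we use the contour argument from the Kreiss matrix theorem [13]:

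$$tf_k(t)=-\frac1{2\pi j}\int_{\operatorname{Re}s=1/t}e^{st}\hat f_k'(s)\,ds.$$

By F2, this gives $M_0\le enM$.

Let $\zeta$ be the $L^1$ norm of $c^\top e^{At}b$, so that $\zeta\le3n\|Z\|_\infty$ by F1. Solutions of (2) satisfy

$$y=y_0+h\,(c^\top e^{At}b)*\frac y{1+y},\qquad y_0(t)=c^\top e^{At}x(0). \tag{5}$$

If $v\ge\hat v$, then $|y_0|\le1/4$ and $h\zeta\le1/8$. While $|y|\le1/2$, equation (5) gives $\sup|y|\le\frac14+\frac14\sup|y|$. Hence $|y|\le1/3$ for all time. Likewise $\limsup|y|\le\frac14\limsup|y|$, so $y\to0$ and $x\to0$. The matrix $A_h$ is Hurwitz by small gain. Thus $\hat v$ is a $\frac12$-floor.

By (3), both $\sqrt{p\zeta}$ and the second term of (4) are at most $Kn^2\varrho^Nv_0^\star$. Now take any $v>\max\{v^\star_{1/2},\sqrt{p\zeta}\}$. Every solution from the box has $y>-1/2$, and hence $|y/(1+y)|\le1$. Equation (5) gives $y_0\ge-3/2$. The box is symmetric, so $M_0\le3v/2$. This bounds the first term of (4). ∎

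### C. Limit of LPV Conditions

One further bus makes the admittance curve touch the real axis at an exponentially small value.

**Lemma 2.** *For $m\ge3$, one bus and one line can be added in polynomial time to the microgrid of Lemma 1 so that the following hold for a rational $h_0$ with $0<h_0\le1.01(1+\kappa)\tau^{2m-2}$:*

- *a) $A_h$ is Hurwitz for $h\in[0,1/6]\setminus\{h_0\}$;*
- *b) $A_{h_0}$ has simple eigenvalues $\pm j$, and its other eigenvalues have negative real parts;*
- *c) $Y'(j)=-j\chi$ with $\chi>0$, and $\operatorname{Im}Y(2j)>0$.*

*If $C_0$ is reduced by $\gamma\ge0$, the eigenvalue $\lambda$ near $j$ satisfies*

$$\operatorname{Re}\lambda=-\frac\gamma\chi-k_2(h-h_0)^2+O\bigl(\gamma^2+\gamma|h-h_0|+|h-h_0|^3\bigr) \tag{6}$$

*with a rational $k_2>0$.*

The proof is in Appendix C. Let $\varphi$ and $\ell$ be right and left eigenvectors for $j$, normalized by $c^\top\varphi=\ell\varphi=1$. The residue of $1/(Y-h_0)$ at $j$ gives

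$$\ell b=j/\chi. \tag{7}$$

**Theorem 3.** *For every $N\ge7$, there are a microgrid with one CPL and $n\le N^2$, and a box, such that*

$$v_{\rm LPV}\ge\varrho^Nv^\star_{1/2}/K.$$

*Proof.* We use parametric resonance. Take $m=N-4$ in Lemma 2, and let $h(t)=h_0+\epsilon\cos2t$. At $\epsilon=0$, the monodromy matrix over the period $\pi$ has the semisimple double eigenvalue $-1$. Its first-order perturbation, projected onto this eigenspace with basis $\varphi,\bar\varphi$, is

$$-\frac{\pi\epsilon}2\begin{bmatrix}0&\ell b\\ \overline{\ell b}&0\end{bmatrix}.$$

One multiplier therefore has modulus $1+\pi\epsilon/(2\chi)+o(\epsilon)$. Fix a small $\epsilon\in(0,h_0)$ for which this exceeds one.

The instability persists when $C_0$ is reduced by a small $\gamma>0$. Hence $v_{\rm LPV}\ge\sqrt{p/(h_0+\epsilon)}$. By (6), however, $A_h$ is then Hurwitz on all of $[0,1/6]$. By compactness, a small enough box has $v^\star_{1/2}\le\sqrt{6p}$. Thus

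$$v_{\rm LPV}/v^\star_{1/2}\ge\bigl(6(h_0+\epsilon)\bigr)^{-1/2}\ge\varrho^N/K.\qquad∎ \tag{8}$$

### D. Limit of Polynomial-Time Synthesis

The same networks obstruct methods that use no LPV embedding.

**Theorem 4.** *Fix $\varrho'<\varrho$ and a polynomial $\Pi$. Unless P = NP, no polynomial-time algorithm returns a number $\underline v$ with*

$$v_0^\star\le\underline v\le\Pi(n)\,(\varrho')^N\,v_{1/2}^\star$$

*for all rational instances with one CPL, one source, and no parallel lines.*

The proof is in Appendix D. It encodes a graph in weakly attached lines. The CPL converts the energy of their transient into an impulse on the nearly undamped mode of Lemma 2. The box then leaves the ROA exactly when the graph has a large induced bipartite subgraph.

### E. Discussions

*1) Ride-through:* Theorems 3 and 4 also hold with $v_0^\star$ in place of $v^\star_{1/2}$. Theorem 2 uses ride-through only to bound $M_0$. Without it, the proof gives

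$$\hat v\le Kn^2\max\{M_0,\ \varrho^Nv_0^\star\}.$$

We do not know whether $M_0$ can be removed here. The floor of [1] is always at least $M_0$, because its ellipsoid is invariant when $h=0$.

*2) Scope:* The upper bounds are proved for one CPL. The extremal instances have widely spread element values and very small boxes, so they do not describe typical designs. The results concern floors, and individual voltages below the least floor may be safe.

## V. Case Studies

Both examples are derived analytically.

### A. One-Bus DC Microgrid

Consider the one-bus circuit of [1] with a resistive load. Take $L=p=1$, $R=G=2$, $C=\epsilon\le1$, and the box $[-1,1]^2$.

**Proposition 1.** *This circuit has $v^\star_{1/2}\le3$, whereas every floor certified by [1, Proposition 1] is at least $\epsilon^{-1/8}/K$.*

*Proof.* The dynamics are

$$\Delta\dot i=-2\Delta i-\Delta v,\qquad \epsilon\,\Delta\dot v=\Delta i-\Bigl(2-\frac1{v(v+\Delta v)}\Bigr)\Delta v.$$

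For $v\ge3$, diagonal dominance makes $\max\{|\Delta i|,|\Delta v|\}$ decrease exponentially on the box. This proves the first claim.

A certified floor $\underline v$ comes with an ellipse $\{\Delta x^\top S^{-1}\Delta x\le1\}$ containing the box. It satisfies $S_{11}\ge1$ and $1\le S_{22}<\underline v^2$. Moreover, $A_hS+SA_h^\top\preceq0$ for $h=0$ and for $h=\underline v^{-2}$.

Put $T=\operatorname{tr}S\le2\underline v^2S_{11}$. The diagonal entries of $A_hS+SA_h^\top$ are $O(T)$ and $O(T/\epsilon)$. Its off-diagonal entry is $(S_{11}-(2-h)S_{12})/\epsilon+O(T)$. The determinant is nonnegative, so

$$|S_{11}-(2-h)S_{12}|\le K\sqrt\epsilon\,T$$

for both values of $h$. Eliminating $S_{12}$ gives $\underline v^{-2}S_{11}\le K\sqrt\epsilon\,\underline v^2S_{11}$. ∎

By Theorem 2, the floor (4) stays bounded on this family.

### B. 14-Bus DC Microgrids

Take $\tau=5/12$, so that $\kappa=120/119$.

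With $m=11$, Lemma 1 gives a 14-bus microgrid that is locally stable for all $h\le1/6$. Middlebrook's criterion requires $h<3.6\times10^{-8}$, which means a voltage more than 2000 times higher.

With $m=10$, Lemma 2 gives a 14-bus microgrid with $h_0<2.91\times10^{-7}$. After the perturbation and the choice of box in Theorem 3, inequality (8) gives $v_{\rm LPV}>750\,v^\star_{1/2}$.

## VI. Conclusion

For one CPL, a floor that ensures a prescribed ROA and half-voltage ride-through can be computed within a factor $(1+\sqrt2)^N$ of the best one, up to a polynomial in the state dimension. This base is optimal for LPV embeddings that start at zero and, unless P = NP, for polynomial-time methods. The corresponding rates for several CPLs and for radial networks remain to be determined.

## Appendix A: Justification of Inequality (3)

We may enlarge $n$ so that $n\ge3$.

### 1) Normalization

Let $J=\operatorname{diag}(-L,C)$. The matrix $JA$ is symmetric. Hence $x^*Jx=0$ on the spectral subspace of $A$ for the open upper half-plane [16]. That subspace contains no nonzero vector with zero voltages, so its dimension is at most $N$. Thus $Z$ has at most $N$ poles in the upper half-plane.

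By the definition of $h^\star$ and the open mapping theorem, $h^\star Z$ maps $\mathbb C_+$ into $\Omega=\mathbb C_+\setminus[1,\infty)$. In particular, it maps the positive reals into $(0,1)$. We may assume that its peak exceeds $n^3$. The peak is then attained at some $j\omega_*$ with $\omega_*>0$. Put

$$g(s)=h^\star Z\Bigl(j\omega_*\frac{1-js}{1+js}\Bigr).$$

Then $g(\mathbb C_+)\subset\Omega$, $|g(0)|=h^\star\|Z\|_\infty$, and $|g(1)|<1$. We can write $g(j\omega)=D_1(\omega)/D(\omega)$ with polynomials of degree at most $n$, where $D$ has at most $N$ roots in $|\omega|<1$.

The Schwarz–Pick lemma gives

$$|r\,g'(r)/g(r)|\le1\qquad(r>0). \tag{9}$$

Let $\sigma$ be the least positive number with $|g(\sigma)|=n^3$. By (9), $\sigma\le n^{-3}$. The curve $g((0,\sigma])$ cannot meet the real axis. Replacing $g(s)$ by $\overline{g(\bar s)}$ if necessary, we assume that it lies in the first quadrant.

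Set $\psi(\omega)=\arg g(j\omega)-\pi/4$ and

$$I[f]=\int_0^\infty\bigl(f(-\omega)-f(\omega)\bigr)\frac{\sigma^2}{\sigma^2+\omega^2}\,\frac{d\omega}\omega.$$

Bode's gain–phase relation, which is the Schwarz formula for $\log g$, reads

$$\pi\log\bigl(|g(0)|/n^3\bigr)=I[\psi]. \tag{10}$$

### 2) The phase rarely leaves the quadrant

Let $\mathcal X=\{\omega:\operatorname{Im}g(j\omega)<0\}$. This set has at most $2n$ endpoints, and $|\psi|\le\pi/4$ outside it.

Define $u(w)=\pi^{-1}\arg(1-w^{-2})$ in the open first quadrant, and $u=1$ on the rest of $\Omega$. This function is continuous, superharmonic, and between 0 and 1. Also $u\circ g=1$ near $j\mathcal X$. The minimum principle gives

$$\frac1\pi\int_{\mathcal X}\frac{r\,d\omega}{r^2+\omega^2}\le u(g(r))\le\frac1{2n^6}\qquad(0<r\le\sigma). \tag{11}$$

Consider the intervals $\pm[r/2,r]$ with $r=2^{-k}\sigma$, $k\ge0$. By (11), the part of $\mathcal X$ in each has logarithmic length at most $2\pi n^{-6}<\log2$. Every such interval that meets $\mathcal X$ thus contains an endpoint of $\mathcal X$, so there are at most $4n$ of them. Applying (11) with $r=\sigma$ to the range $|\omega|\ge\sigma$, we obtain

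$$\int_{\mathcal X}\frac{\sigma^2}{\sigma^2+\omega^2}\frac{d\omega}{|\omega|}\le K. \tag{12}$$

### 3) The phase as a logarithmic potential

We use two classical identities for the Chebyshev polynomials $T_k$ on $[-1,1]$ [17]:

$$\arctan r=2\sum_{k\ge0}\frac{(-1)^k\,T_{2k+1}(r)}{(2k+1)\varrho^{2k+1}},\qquad \int_{-1}^1\frac{\log|r-x|\,T_k(x)}{\pi\sqrt{1-x^2}}\,dx=-\frac{T_k(r)}k\quad(k\ge1).$$

Summing a geometric series gives $\sum_{k\ge0}(-1)^k\varrho^{-2k-1}T_{2k+1}(x)=x/(\sqrt2(1+x^2))$. Hence $\arctan r=\int_{-1}^1\log|r-x|\,\mu(x)\,dx$ for $|r|\le1$, where

$$\mu(x)=-\frac{\sqrt2\,x}{\pi(1+x^2)\sqrt{1-x^2}}.$$

The density $\mu$ is odd, and the substitution $w=\sqrt{1-x^2}$ gives

$$\pi\|\mu\|_1=2\sqrt2\int_0^1\frac{dw}{2-w^2}=2\log\varrho. \tag{13}$$

Put $S_x=\log|\sin\psi-x\cos\psi|$ and $U=\int S_x\,\mu(x)\,dx$. Then $U=\psi$ outside $\mathcal X$. The density $\mu$ lies in $L^{3/2}$, and $x\mapsto S_x$ is bounded in $L^3(-1,1)$ uniformly in $\psi$. Therefore

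$$\int|S_x|\,|\mu(x)|\,dx\le K. \tag{14}$$

By (12) and (14), $I[\psi]\le I[U]+K$.

Now let

$$P_x(\omega)=|D(\omega)|^2\,|g(j\omega)|\,(\sin\psi-x\cos\psi).$$

This is a real polynomial of degree at most $2n$. It is nonzero because $g$ is not constant. Since $\int\mu=0$, we have $U=\int\log|P_x|\,\mu(x)\,dx$.

A root $a$ contributes to $I[\log|P_x|]$ an absolutely convergent integral of modulus at most

$$\int_0^\infty\log\left|\frac{\omega+|a|}{\omega-|a|}\right|\frac{\sigma^2}{\sigma^2+\omega^2}\frac{d\omega}\omega=\pi\arctan\frac\sigma{|a|}.$$

Let $k(x)$ count the roots with $|a|\le n\sigma$. Each contributes at most $\pi^2/2$, and the others contribute at most $2\pi$ in total. Fubini's theorem gives

$$I[\psi]\le\frac{\pi^2}2\int k(x)|\mu(x)|\,dx+K. \tag{15}$$

### 4) Counting the roots

Put $r=n^2\sigma\le1/n$. Let $\mathcal Df$ be the Poisson integral of $f$ at the point $jer$ minus its Poisson integral at $jr$. After conjugating $a$ so that $\operatorname{Im}a\le0$,

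$$\mathcal D\log|\omega-a|=\log\frac{|jer-a|}{|jr-a|}\in[0,1].$$

This value is at least $1-1/n$ if $|a|\le n\sigma$, and at most $2/n$ if $|a|\ge1$. Hence $\mathcal D\log|D|\le N+2$. Also $\mathcal D\log|g(j\omega)|=\log|g(er)/g(r)|\le1$ by (9). Thus

$$k(x)-2\le\mathcal D\log|P_x|\le2(N+2)+1+\mathcal DS_x.$$

Integrating against $|\mu|$ and using (14) yields $\int k|\mu|\le2N\|\mu\|_1+K$. Together with (10), (13), and (15), this gives

$$\log\bigl(|g(0)|/n^3\bigr)\le2N\log\varrho+K.\qquad∎$$

## Appendix B: Justification of Lemma 1

### 1) A chain of circles

Define a real symmetric matrix $B$, indexed by $0,\dots,m$, through

$$B_{00}=-\kappa,\quad B_{01}=1,\quad B_{02}=-\tau,\quad B_{0k}=(-\tau)^{k-3}(1+\tau^2)\quad(k\ge3),$$

and $B_{k,k+1}=1$ for $1\le k<m$. All other entries vanish.

Eliminate the indices $1,2,\dots$ in turn from $e_1e_1^\top+jB$. Every pivot equals 1. Let $\phi_k$ be the $(0,k)$ entry just before step $k$, and let $Y_k$ be the $(0,0)$ entry just after it. Then

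$$\phi_1=j,\qquad Y_1=1-j\kappa,\qquad\phi_{k+1}=j(B_{0,k+1}-\phi_k),\qquad Y_k=Y_{k-1}-\phi_k^2.$$

Since $(1-\tau^2)(1-j\kappa)=(1-j\tau)^2$, induction gives

$$\phi_k=(-\tau)^{k-2}(1-j\tau),\qquad Y_k=\tau^{2k-2}(1-j\kappa)\qquad(k\ge2).$$

If pivot $k\ge2$ is changed to $1+j\theta$ with $\theta$ real, that step instead produces

$$Y_{k-1}-\frac{\phi_k^2}{1+j\theta}. \tag{16}$$

These values lie on a circle whose highest point has imaginary part

$$\tau^{2k-4}\Bigl(-\kappa+\tau+\frac{1+\tau^2}2\Bigr)=-\tau^{2k-4}(\kappa-1)\frac{1+\tau^2}2<0.$$

### 2) Realization

Inductive lines give only nonnegative couplings, so we add a bus $*$. Put $u_0=1$ and $u_k=\max\{-B_{0k},0\}$ for $k\ge1$. The matrix

$$\hat B=\begin{bmatrix}B+uu^\top&u\\u^\top&1\end{bmatrix}$$

has nonnegative off-diagonal entries, and eliminating $*$ returns $B$. Since $\tau\le1/2$, its rows $0$, $1$, and $*$ have sums less than 4.

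Choose $C_0=C_1=C_*=4$ and $C_k=\epsilon^{-k}$ for $2\le k\le m$, with $\epsilon$ small. Give bus 1 a unit shunt conductance. Join buses $k\ne l$ by a lossless line of inverse inductance $\hat B_{kl}$ whenever this is positive. Join each bus $k$ to an ideal source by a lossless line of inverse inductance $C_k-\sum_l\hat B_{kl}>0$.

With the load conductance $-h$ included, $\omega$ times the nodal admittance matrix is

$$\mathcal M(\omega,h)=\omega(e_1e_1^\top-he_0e_0^\top)+j\bigl(\hat B+(\omega^2-1)C\bigr).$$

### 3) Stability

We claim that for small $\epsilon$, $\mathcal M$ is nonsingular for all $\omega\ge0$ and $h\in[0,1/6]$.

First consider the block indexed by $\{0,1,*\}$, and put $X=4(\omega^2-1)$. At $X=-1$, rows $*$, 1, and 0 show in turn that a null vector vanishes. Otherwise, the Schur complement at bus 0 is

$$\omega\Bigl(\frac1{\omega^2+X^2}-h\Bigr)+j\Bigl(1-\kappa+X-\frac1{1+X}-\frac X{\omega^2+X^2}\Bigr). \tag{17}$$

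For $|X|\ge2$, its imaginary part has the sign of $X$. For $|X|<2$, its real part is positive because $\omega^2+X^2<6$. So this block is nonsingular. Its inverse is uniformly bounded, since its diagonal grows with $\omega$.

Suppose the claim fails along a sequence $\epsilon\to0$. Pass to a subsequence on which $h$ converges and each $(\omega^2-1)C_k$ converges in $[-\infty,\infty]$. The off-diagonal entries of $\mathcal M$ are fixed. It thus suffices to examine the block left after deleting those $k\ge2$ whose limits are infinite.

- If all $k\ge2$ are deleted, the block just treated remains.
- Otherwise, let $k\ge2$ be the largest index with a finite limit $\theta$. Then $\omega\to1$, and the limits at all smaller indices and at $*$ are zero. The limiting block has pivots $j,1,\dots,1,1+j\theta$, followed by (16) minus $h$. All are nonzero.

Both cases contradict singularity, which proves the claim.

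The polynomial $\det\bigl(s^2C+s(e_1e_1^\top-he_0e_0^\top)+C-\hat B\bigr)$ therefore has no imaginary roots. At $h=0$ it has no roots in $\mathbb C_+$, by passivity. By continuity it is Hurwitz for all $h\in[0,1/6]$. The remaining eigenvalues of the network are zero and come from circulating currents.

Moreover, $Y(j)=Y_m$. Expression (17) at $\omega=2$ gives $\operatorname{Im}Y(2j)>0$ for small $\epsilon$.

### 4) Losses

Give the lines resistances $\epsilon_1L$, and add shunt conductances $\epsilon_1C$. This replaces $A_h$ by $A_h-\epsilon_1I$, which is Hurwitz.

Then replace the ideal source by a source bus with capacitance $1/\epsilon_2$ and source resistance $\epsilon_2$. Its equation is $\Delta\dot v_s=-\Delta v_s-\epsilon_2\sum\Delta i$, a regular perturbation of a stable autonomous equation.

Properties a)–c) hold when $\epsilon$, $\epsilon_1$, and $\epsilon_2$ are chosen small in this order. Three applications of F3 find them in polynomial time. ∎

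## Appendix C: Justification of Lemma 2

Let $\tilde Y$ be the admittance from Lemma 1, and write $\tilde Y(j)=g_1-jb_1$ with $g_1,b_1>0$. Let $d$ be the derivative of $\operatorname{Im}\tilde Y(j\omega)$ at $\omega=1$. For small $\epsilon>0$, define $\theta_0$, $g$, and $Q$ by

$$\theta_0=1-\epsilon d,\qquad g=\frac{b_1(1+\theta_0^2)}{\theta_0},\qquad 2Q+\theta_0=\frac{(1+\theta_0^2)^2}{g\epsilon(1+\theta_0)}.$$

Attach to bus 0 a line with resistance $1/g$ and inductance $Q/g$, ending at a bus with capacitance $g/(Q+\theta_0)$. Then

$$Y(j\omega)=\tilde Y(j\omega)+\frac g{1+j\theta(\omega)},\qquad\theta(\omega)=Q\omega-\frac{Q+\theta_0}\omega.$$

Substitution shows that $Y(j)=h_0:=g_1+b_1/\theta_0$, and that $\operatorname{Im}Y(j\omega)$ has zero derivative at $\omega=1$. The bound on $h_0$ holds for small $\epsilon$.

Put $w=2Q(\omega-1)$. As $\epsilon\to0$,

$$Y(j\omega)\to g_1-jb_1+\frac{2b_1}{1+j(w-1)},$$

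with all derivatives, uniformly for bounded $w$. The limit has derivative $b_1$ at $w=0$, and its imaginary part is $-b_1w^2/(1+(w-1)^2)$. The double zero at $w=0$ is exact for every $\epsilon$. Hence, on any fixed bounded range of $w$ and for small $\epsilon$, we have $\operatorname{Im}Y<0$ except at $w=0$. Furthermore,

$$Y(j\omega)=h_0+\chi(\omega-1)+\chi_2(\omega-1)^2+\cdots,\qquad\chi>0,\quad\operatorname{Im}\chi_2<0.$$

The function $\theta$ is increasing. Outside a large enough range of $w$, the added admittance is therefore smaller than the positive distance from $\tilde Y(j\mathbb R)$ to $[0,1/6]$. So $Y(j\omega)$ meets $[0,1/6]$ only at $\omega=\pm1$.

Solving $Y(\lambda)-\gamma\lambda=h$ near $j$ gives (6) with $k_2=-\operatorname{Im}\chi_2/\chi^3$. As $h$ increases from zero, one simple pair of eigenvalues thus touches the imaginary axis at $h_0$ and returns. This proves a) and b). The inequality $\operatorname{Im}Y(2j)>0$ persists for small $\epsilon$, and F3 supplies a suitable $\epsilon$. ∎

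## Appendix D: Justification of Theorem 4

### 1) The graph problem

Let $\Gamma$ be a cubic graph with $V\ge18$ vertices and oriented incidence matrix $H$. We ask whether it has an induced bipartite subgraph with at least $k_0\le V$ vertices.

The convex function $\|H\xi\|^2$ attains its maximum over the cube $\|\xi\|_\infty\le1$ at a sign vector, that is, at an orientation. A vertex contributes 9 if its edges all point in or all point out, and 1 otherwise. The vertices contributing 9 induce a bipartite graph. Conversely, given an induced bipartite subgraph, orient all edges out of one class and into the other. Hence

$$\max_{\|\xi\|_\infty\le1}\|H\xi\|^2=V+8\operatorname{bip}(\Gamma), \tag{18}$$

where $\operatorname{bip}(\Gamma)$ is the largest order of an induced bipartite subgraph.

### 2) The circuit

Start with Lemma 2 for $m=V^2$, with $C_0$ reduced by $\gamma$. For $k=1,\dots,V$, put $r_k=1+k/V^2$ and $d_k=r_k+1/r_k$. The numbers $d_k\in(2,2+V^{-2}]$ are distinct. With parameters $\Lambda$ and $\nu$, add the following elements:

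- for each vertex $k$, a bus with capacitance $\nu/(\Lambda^2d_k)$ and shunt conductance $\nu/(\Lambda^2d_kr_k)$;
- a line from this bus to bus 0, with inductance $1/\nu$ and resistance $r_k/\nu$;
- for each edge of $\Gamma$, a line whose inductance and resistance both equal $\nu^{-2}$.

Let $w_k$ be $\nu$ times the voltage coordinate of vertex bus $k$. The new states obey

$$\dot i_\Gamma=-i_\Gamma-\nu H^\top w,\qquad \dot i_k=-r_ki_k+w_k-\nu y,$$

$$\dot w_k=-w_k/r_k+\Lambda^2d_k\bigl((Hi_\Gamma)_k-i_k\bigr),$$

and they inject $\sum_ki_k$ into bus 0.

These equations remain regular at $\nu=0$, where they are autonomous and stable. Let $F$ be the full Jacobian at $h=h_0$ and $\gamma=\nu=0$. It has simple eigenvalues $\pm j$ and is otherwise stable. From now on $\varphi$ and $\ell$ denote its normalized eigenvectors, and (7) still holds.

Identify $\xi$ with the state in which $i_\Gamma=\xi$ and all other entries vanish. Let $y_\xi(t)=c^\top e^{Ft}\xi$ and $P_k=s^2+d_ks+1+\Lambda^2d_k$. Then $\hat i_k=\Lambda^2d_k(H\xi)_k/((s+1)P_k)$. Using $\sum_k(H\xi)_k=0$ and

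$$\frac{\Lambda^2d_k}{P_k}=\frac1{1+s/\Lambda^2}\Bigl(1-\frac{s^2+1}{P_k}\Bigr),$$

we obtain

$$\hat y_\xi=-W\sum_k\frac{(H\xi)_k}{P_k},\qquad W=\frac{s^2+1}{(s+1)(Y-h_0)(1+s/\Lambda^2)}.$$

There is no pole at $\pm j$, so $\ell\xi=0$.

Let $\Lambda\to\infty$. On the imaginary axis $W$ stays bounded, and it tends to $1/C_0=1/4$ uniformly on $\Lambda\le|\omega|\le2\Lambda$. This range carries all but $o(1)$ of the bounded $L^2$ norm of $\Lambda/P_k$. Thus, in $L^2(0,\infty)$,

$$\Lambda y_\xi=-\frac14\sum_k\frac{(H\xi)_k}{\sqrt{d_k}}\,e^{-d_kt/2}\sin\bigl(\Lambda\sqrt{d_k}\,t\bigr)+o(1).$$

The Riemann–Lebesgue lemma gives

$$\Psi(\xi):=64(2+j)\Lambda^2\int_0^\infty e^{-jt}y_\xi^2\,dt\ \longrightarrow\ \sum_k\frac{2(2+j)}{d_k(d_k+j)}(H\xi)_k^2.$$

Each weight is within $V^{-2}$ of 1. The coefficients of $\Psi$ are rational functions of $\Lambda$, computable from a Sylvester equation. By F3 we can fix $\Lambda$ in polynomial time so that

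$$\bigl|\Psi(\xi)-\|H\xi\|^2\bigr|\le1\quad\text{on the cube.} \tag{19}$$

### 3) Normal form

We follow the standard Hopf calculation [18], retaining the stable coordinates. Put $\varpi=(h-h_0,\gamma,\nu)$.

In the rest of this appendix, implied constants are at most $2^{\operatorname{poly}(V)}$. To justify this, note that the eigenvectors and forms below solve, at $\varpi=0$, nonsingular linear systems of polynomial size over $\mathbb Q(j)$. Cramer's rule bounds these solutions and the inverses of the systems. The contraction mapping theorem then gives analytic dependence on $\varpi$, with such bounds, on a ball of radius $2^{-\operatorname{poly}(V)}$. The reciprocals of the positive rationals $h_0,\chi,k_2$, and of $a,q_*$ below, are bounded in the same way.

The vector field is $F_\varpi x+hb(-y^2+y^3)+O(|x|^4)$. Let $\mathcal L_\varpi f=\nabla f\cdot F_\varpi x$. On forms of degree $d$, the eigenvalues of $\mathcal L_0$ are sums of $d$ eigenvalues of $F$.

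For $d=2$, none equals $j$. So there is a unique quadratic form $q_\varpi$ with

$$(\mathcal L_\varpi-\lambda)q_\varpi=h(\ell_\varpi b)\,y^2. \tag{20}$$

For $d=3$, the eigenvalue $j$ is simple, with eigenfunction $|\ell x|^2\ell x$. So there are a cubic form $f_3$ and a unique number $\alpha$ with

$$(\mathcal L_0-j)f_3+h_0(\ell b)y^3-h_0y^2\,\nabla q_0\cdot b=\alpha|\ell x|^2\ell x. \tag{21}$$

The polynomial $z=\ell_\varpi x+q_\varpi(x)+f_3(x)$ then satisfies

$$\dot z=\lambda z+\alpha|z|^2z+O\bigl((|\varpi|+|x|)|x|^3\bigr). \tag{22}$$

To find $\alpha$, put $T=h_0/(Y-h_0)$. Polarizing (20) gives

$$q_0(\varphi,b)=-(\ell b)T(0),\qquad q_0(\bar\varphi,b)=-(\ell b)T(2j).$$

Set $x=\zeta\varphi+\bar\zeta\bar\varphi$ in (21), and compare the coefficients of $\zeta^2\bar\zeta$. This yields

$$\alpha=\frac{jh_0}\chi\bigl(3+4T(0)+2T(2j)\bigr).$$

Since $T(0)$ is real and $\operatorname{Im}Y(2j)>0$, we have $a:=\operatorname{Re}\alpha>0$.

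Integrating (20) along $e^{Ft}\xi$ gives

$$q_0(\xi)=-h_0(\ell b)\int_0^\infty e^{-jt}y_\xi^2\,dt.$$

Put $\varepsilon=1/(20V)$. By (18) and (19), $\max|\Psi|$ is at least $V+8k_0-1$ in a yes-instance and at most $V+8k_0-7$ in a no-instance. We can therefore compute a rational $q_*>0$ such that

$$\max|q_0(\xi)|\ge(1+4\varepsilon)q_*\quad\text{or}\quad\max|q_0(\xi)|\le(1-4\varepsilon)q_*, \tag{23}$$

respectively.

### 4) Parameters

Set $p=h_0$, so that $h=h_0$ corresponds to $v=1$. Set

$$\gamma=\chi aq_*^2\delta^4,\qquad\nu=\delta^5.$$

Give the box half-width $\delta$ in the currents $i_\Gamma$, and $\delta^3$ in every other physical state. We first choose a small $\eta>0$ and then a much smaller $\delta$. Every requirement below is met by values of the form $2^{-\operatorname{poly}(V)}$.

Consider $h\in[0,1/6]$ with $|h-h_0|\ge\eta$. At $\gamma=\nu=0$ the Jacobian is Hurwitz. By F3, the solution of its Lyapunov equation with right-hand side $-I$ is bounded by $2^{\operatorname{poly}(V)}$ on this set. For small $\delta$, this Lyapunov function shows that all the corresponding voltages are $\frac12$-safe.

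For $|h-h_0|\le\eta$, define $z_*=\sqrt{-\operatorname{Re}\lambda/a}$. Equation (6), with an additional error $O(\nu)$, gives

$$z_*^2=\bigl(q_*^2\delta^4+k_2(h-h_0)^2/a\bigr)\bigl(1+O(\eta)\bigr).$$

In particular, the origin is asymptotically stable, $|\varpi|+\delta^2=O(z_*)$, and $z_*=O(\eta)$. Since $\ell\xi=0$, a point of the box with edge currents $\delta\xi$ has

$$z(0)=\delta^2q_0(\xi)+O(\delta z_*). \tag{24}$$

### 5) Two barriers

Let $x_s$ be the stable spectral component of $x$ with respect to $F$, measured in a Lyapunov norm. For small $|x|$ and $|\varpi|$, we have $|x|=O(|z|+|x_s|)$ and

$$\tfrac d{dt}|x_s|\le-2\sigma|x_s|+O\bigl((|\varpi|+|x|)|x|\bigr)\le\sigma(|z|-|x_s|), \tag{25}$$

where $\sigma>0$ and $1/\sigma=O(1)$.

Take a solution from the box, and follow it for as long as $|z|\le2z_*$. By (25), $|x|=O(z_*+\delta e^{-\sigma t})$, so the local estimates remain valid. Equation (22) gives

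$$\tfrac d{dt}|z|=a(|z|^2-z_*^2)|z|+O(\eta z_*^3)+O(\delta^3e^{-\sigma t}).$$

Consider the bands $|z|/z_*\in[1-2\varepsilon,1-\varepsilon]$ and $|z|/z_*\in[1+\varepsilon,1+2\varepsilon]$. In both, the first term has modulus at least $a\varepsilon z_*^3$ and dominates the second. The third term integrates to $O(\delta z_*)$, which is less than the band width $\varepsilon z_*$. The solution can therefore cross neither the lower band upward nor the upper band downward.

### 6) No-instances

By (23) and (24), $|z(0)|\le(1-3\varepsilon)z_*$. Thus $|z|\le(1-\varepsilon)z_*$ for all time, and $|y|<1/2$.

Let $z_\infty=\limsup|z|\le z_*$. By (25), $\limsup|x|=O(z_\infty)$. By (22),

$$\tfrac d{dt}|z|\le-a\varepsilon z_*^2|z|+O\bigl((|\varpi|+|x|)|x|^3\bigr).$$

Hence $a\varepsilon z_*^2z_\infty=O(z_*z_\infty^3)=O(z_*^3z_\infty)$. For small $\eta$ this forces $z_\infty=0$, so $x\to0$. Every voltage with $h\le1/6$ is therefore $\frac12$-safe, and

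$$v^\star_{1/2}\le\sqrt{6h_0}\le K\varrho^{-m}.$$

### 7) Yes-instances

Take $v=1$. By (23) and (24), some point $x^0$ of the box has $|z(0)|\ge(1+3\varepsilon)z_*$.

Suppose that $v=1$ is $0$-safe. Convergence is uniform on compact subsets of the ROA, so $\sup_t|z|$ is continuous along the segment of initial states from $0$ to $x^0$. At some point of this segment it equals $(1+3\varepsilon)z_*$. That solution always has $|z|\le2z_*$, and it must cross the upper band downward in order to converge. This contradicts Step 5. Hence $v_0^\star\ge1$.

Finally, $N=V^2+V+4$ and $n\le N^2$. For large $V$, an algorithm as in the theorem would return a number less than 1 on no-instances and at least 1 on yes-instances. By F4, this implies P = NP. ∎
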